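# Large Deviations Analysis for the Detection of Gaussian Random Fields in Colored and Band-Limited Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman-Pearson detection of a stationary Gaussian field by a lattice of sensors is considered in any dimension. For a hidden Gauss-Markov field in white noise, Sung, Poor and Yu showed that the error exponent is the average over frequency of a Kullback-Leibler divergence. Their theorem is extended here to colored noise, whose spectrum may vanish outside a band, and to signals with no Markov structure. The average must then be taken with respect to a Monge-Ampère equilibrium measure determined by the band and by the shape of the array. For a band with smooth boundary, this formula holds for all in-band signals if and only if the logarithm of the noise spectrum is integrable against that measure. The exponent is given explicitly for a filtered first order autoregression. The transition from the uniform average to the new formula is determined as the sensors' own noise tends to zero. Finally, turning a rectangular array through a right angle can change the exponent by an arbitrarily large factor.

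***Index Terms***: Neyman-Pearson detection, error exponent, band-limited noise, equilibrium measure, Szegő theorem

## 1. Introduction

Suppose that a sensor network must detect a random field against an ambient background. The background reaches the sensors through the same medium as the signal, so it is correlated, and its high spatial frequencies may be absent. How much information does each sensor then provide? Which frequencies carry it? Does it depend on the outline of the network?

To study these questions, we place sensors on $\mathcal I_N=N\Omega\cap\mathbb Z^d$, where $\Omega\subset\mathbb R^d$ is a compact convex set with the origin in its interior. There are $n=|\mathcal I_N|\sim\operatorname{vol}(\Omega)N^d$ sensors, and the hypotheses are

$$
\mathcal H_0:\ Y_k=W_k,\ k\in\mathcal I_N\qquad\text{vs.}\qquad\mathcal H_1:\ Y_k=X_k+W_k,\ k\in\mathcal I_N. \tag{1}
$$

Here $X$ and $W$ are independent, real, zero-mean stationary Gaussian fields.

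### 1.1 Summary of Results

Let $P_M$ be the least miss probability among tests with false alarm probability at most $\alpha\in(0,1)$. The error exponent is $\mathcal K=\lim_N-n^{-1}\log P_M$.

For $d=2$, white noise and a conditionally autoregressive signal, Theorem 1 of [1] expresses $\mathcal K$ as the uniform average over frequency of the divergence between the two observation spectra. This is the *frequency binning* formula. We extend that theorem as follows.

* For colored noise on a band $B$, the uniform measure is replaced by the equilibrium measure $\nu$ of $(B,\Omega)$. If the boundary of $B$ is smooth or piecewise analytic and the signal-to-noise ratio (SNR) is bounded, the noise density need only be positive almost everywhere on $B$.
* For a smooth band, we find the exact condition on the noise under which the formula holds for every in-band signal, including those with unbounded or singular spectra.
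* If each sensor adds vanishing white noise of standard deviation $e^{-\tau N+o(N)}$, we find the exponent for every $\tau$ at bounded SNR. Binning is the case $\tau=0$.
* Unlike the white-noise exponent, $\mathcal K$ depends on the shape of the array.

### 1.2 Related Work

The result of [1] was extended in [2] to $d$ dimensions, with a white null hypothesis and a summability condition on the covariance. Spectral formulas for the divergence rate of two colored processes go back to Pinsker [3]. A recent Stein lemma [4] covers time series with summable covariances and nonvanishing spectra. The first Szegő theorem on the full torus is known for integrable symbols [5]. All these formulas use the uniform measure, and our results are mainly of interest when the band is not the full torus.

In one variable, the role of the equilibrium measure, and of a Szegő condition relative to it, is classical [6], [7], [8]. In several variables we rely on the convergence theorem of Berman, Boucksom and Witt Nyström [9]. See also [10] for convex index sets and [11] for interior asymptotics of Christoffel functions. Lemma 1 below is a tool of the latter kind, and we make no claim of novelty for it when the measure is fixed. Its proof follows Simon's strategy [8] of combining a one-sided bound of Máté-Nevai-Totik type with a count of total mass.

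The closest result is Finski's Szegő theorem [12, Theorem 1.7] for Bernstein-Markov measures and continuous symbols. It does not discuss detection. Together with (5) below, however, it gives Theorem 1(a) when $\Omega$ is a lattice polytope, the noise measure is non-pluripolar and Bernstein-Markov, and the SNR is continuous. The Hilbert-Schmidt comparison in our Lemma 2 is standard and also appears there.

We remove those three restrictions. To our knowledge, the necessary and sufficient condition in Theorem 1(b) is new for proper bands in dimension $d\ge2$, as are Theorems 2 and 3.

## 2. Data Model

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ and let $m$ be its uniform probability measure. The *density* of a measure means the density of its absolutely continuous part with respect to $m$.

The noise has spectral measure $\mu_0$, so that $\mathbb E\{W_kW_l\}=\int e^{i(k-l)\cdot\omega}d\mu_0$. The signal has spectral measure $\mu_X$, and $\mu_1=\mu_0+\mu_X$. The densities are $S_0$, $S_X$ and $S_1$. Singular parts are allowed. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

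**Definition 1 (Band).** The band is $B=\operatorname{supp}\mu_0$. We assume throughout that $B$ has nonempty interior and that $S_0>0$ a.e. on $B$. A signal is *in-band* if $\mu_X$ is carried by $B$, and has *bounded SNR* if $\mu_X\le C\mu_0$. The band is *smooth* if it is $\mathbb T$ or a $d$-dimensional submanifold with $C^2$ boundary.

We write $m_B=1_Bm$ and $\delta(x)=\operatorname{dist}(x,\partial B)$, with $\delta\equiv1$ if $B=\mathbb T$.

**Definition 2 (Equilibrium measure).** Let $\mathcal L_\Omega$ be the class of plurisubharmonic (psh) functions $\psi$ on $\mathbb C^d/2\pi\mathbb Z^d$ such that $\psi(z)\le\max_{k\in\Omega}k\cdot\operatorname{Im}z+O(1)$. Let $Q:\mathbb T\to[0,\infty]$ be lower semicontinuous and bounded on some nonempty open set. Define $V_Q$ as the upper semicontinuous regularization of

$$
\sup\{\psi\in\mathcal L_\Omega:\ \psi\le Q\text{ on }\mathbb T\},
$$

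and $\nu[Q]$ as the measure $(dd^cV_Q)^d$ normalized to mass one. When $Q=0$ on $B$ and $Q=\tau\in[0,\infty]$ elsewhere, we write $V_\tau$ and $\nu_\tau$. The equilibrium measure of $(B,\Omega)$ is $\nu=\nu_\infty$.

We use the following standard facts [9], [13], [14].

* $V_Q$ is psh and locally bounded, and regularization changes it only on a null set.
* $\nu[Q]$ is carried by the closure of $\{Q<\infty\}$ and gives no mass to pluripolar sets.
* On locally bounded psh functions, $(dd^c\,\cdot)^d$ is weakly continuous under locally uniform limits and under a.e. increasing limits.

In particular, $\nu_\tau(\partial B)=0$ whenever $\partial B$ lies in countably many real-analytic hypersurfaces, as it does for discs and polygons. Translation invariance gives $\nu_0=m$, and also $\nu=m$ when $B=\mathbb T$.

**Definition 3 (Christoffel kernel).** Let $\mathcal T_N$ be the span of $e^{-ik\cdot\omega}$, $k\in\mathcal I_N$. For a finite measure $\mu$ whose support has nonempty interior, take an orthonormal basis $p_1,\dots,p_n$ of $\mathcal T_N$ in $L^2(\mu)$ and put

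$$
k_N(\mu;x)=\sum_i|p_i(x)|^2=\max_{0\ne p\in\mathcal T_N}\frac{|p(x)|^2}{\int|p|^2d\mu},\qquad \beta_N(\mu)=\frac{k_N(\mu;\cdot)}{n}\,\mu .
$$

Then $\beta_N(\mu)$ is a probability measure.

### 2.1 Known Results Used Below

**Proposition ([9, Theorem B]).** *Let $E\subset\mathbb T$ be compact with nonempty interior. Let $Q\ge0$ be finite and continuous on $E$ and infinite elsewhere, and put $w_N=e^{-2NQ}$. If $\max_E w_Nk_N(w_Nm;\cdot)\le e^{o(N)}$, then $\beta_N(w_Nm)\to\nu[Q]$ weakly.*

When $\Omega$ is a lattice polytope, this is the cited theorem for the big line bundle that $\Omega$ defines on a smooth projective toric variety.

For general $\Omega$, choose a polytope $R$ with $(1-\varepsilon)\Omega\subset R\subset\Omega$ such that $hR$ is a lattice polytope for some integer $h\ge1$. For $N=hj+r$ with $0\le r<h$, apply the theorem to $hR$, the weight $hQ$ and the measure $e^{-2rQ}1_Em$. The resulting subspace of $\mathcal T_N$ has a smaller kernel, and its relative dimension is at least $(1-\varepsilon)^d-o(1)$. The two normalized measures therefore differ by $O(\varepsilon)+o(1)$ in total variation. The extremal function for $R$ lies between $(1-\varepsilon)V_Q$ and $V_Q$, so letting $\varepsilon\to0$ gives the stated form.

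The growth hypothesis always holds when $E=\mathbb T$. Indeed, choose a positive trigonometric polynomial $g$ with $|Q+\log g|\le\varepsilon$. For $p\in\mathcal T_N$, the product $pg^N$ has $O(N^d)$ frequencies, so $\max|pg^N|^2\le CN^d\int|pg^N|^2dm$.

We also use classical one-variable inequalities [16], [17], applied one coordinate at a time. Let $q$ have degree at most $M$, where $M\ge1$.

* **(I1)** If $q$ is algebraic and $|u|\le1$, then $|q(u)|^2\le CM(\sqrt{1-u^2}+1/M)^{-1}\int_{-1}^1|q|^2$.
* **(I2)** If $q$ is algebraic and $z\in\mathbb C$, then $|q(z)|\le e^{MG(z)}\max_{[-1,1]}|q|$. Here $G(z)=\log|z+\sqrt{z^2-1}|\ge0$, which is $O(|z|)$ near $0$ and $O(|z+1|^{1/2})$ near $-1$.
* **(I3)** If $q$ is trigonometric and $0<a\le\pi$, then $|q(0)|^2\le C_aM\int_{-a}^a|q|^2$ and $\int_{-\pi}^{\pi}|q|^2\le e^{C_aM}\int_{-a}^a|q|^2$.

The first part of (I3) is (I1) applied to the even part of $q$, which is a polynomial in $\sin(\omega/2)$. The second follows from the first and the Remez inequality.

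Finally, define

$$
\Lambda_L(\theta)=\frac1{2L+1}\sum_{|k|\le L}e^{ik\theta},\qquad F_L(\omega)=\prod_{l=1}^d\Lambda_L(\omega_l)^{d+1}.
$$

Then $F_L(0)=1$, and

$$
|F_L(\omega)|\le\min\{1,\ C(1+L|\omega|)^{-d-1}\},\qquad\omega\in[-\pi,\pi]^d. \tag{2}
$$

## 3. Performance Measure: Error Exponent

Put $\varphi(\lambda)=\frac12(\lambda-1-\log\lambda)$, so that $D(\mathcal N(0,S_0)\|\mathcal N(0,S_1))=\varphi(S_0/S_1)$.

**Theorem 1 (Error Exponent).** *For the hypotheses (1) and any level $\alpha\in(0,1)$, consider the formula*

$$
\lim_{N\to\infty}-\frac1n\log P_M=\int_BD\big(\mathcal N(0,S_0(\omega))\,\|\,\mathcal N(0,S_1(\omega))\big)\,d\nu(\omega). \tag{3}
$$

*(a) If $\nu(\partial B)=0$, then (3) holds for every signal with bounded SNR.*

*(b) If $B$ is smooth, then $\nu$ lies between two positive multiples of $\delta^{-1/2}m_B$, so that (a) applies. Moreover, (3) holds for every in-band signal if and only if*

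$$
\int_B\log S_0\,d\nu>-\infty. \tag{4}
$$

*If (4) fails, there is an in-band signal for which the right side of (3) is zero and the left side is infinite.*

Theorem 1 of [1] is the case $d=2$, $\mu_0=\sigma^2m$, with a conditionally autoregressive signal. There $\nu=m$.

*Proof:* We reduce the problem to generalized eigenvalues and find their limiting distribution, which gives (a). We then control the extreme eigenvalues, which gives (b).

**Step 1: Reduction to eigenvalues.** The covariance matrix $\Sigma_j$ under $\mathcal H_j$ represents the positive definite form $\int|p|^2d\mu_j$ on $\mathcal T_N$. Let $\lambda_1,\dots,\lambda_n\in(0,1]$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_0$.

Under $\mathcal H_0$, the log-likelihood ratio $\ell$ of $\mathcal H_0$ to $\mathcal H_1$ has the law of $\frac12\sum_i[(\lambda_i-1)Z_i^2-\log\lambda_i]$, with $Z_i$ independent standard normal. Its mean is $\Delta_N=\sum_i\varphi(\lambda_i)$ and its variance is at most $n/2$.

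Choose $s>0$ with $1/(2s^2)<\min(\alpha,1-\alpha)$. By Chebyshev's inequality, the test that accepts $\mathcal H_0$ when $\ell\ge\Delta_N-s\sqrt n$ has level at most $\alpha$. Its miss probability is at most $e^{-\Delta_N+s\sqrt n}$. Conversely, a change of measure on $\{\ell\le\Delta_N+s\sqrt n\}$ shows that every level-$\alpha$ test misses with probability at least $(1-\alpha-1/(2s^2))e^{-\Delta_N-s\sqrt n}$. Thus, for any signal,

$$
-\log P_M=\sum_{i=1}^n\varphi(\lambda_i)+O(\sqrt n). \tag{5}
$$

**Step 2: The limiting distribution.** With Section 4 in view, we include a white component. Let $\sigma_N\ge0$ satisfy

$$
\sigma_N\to0,\qquad -N^{-1}\log\sigma_N\to\tau\in[0,\infty]. \tag{6}
$$

The present theorem uses only $\sigma_N=0$ and $\tau=\infty$.

**Lemma 1.** *Assume (6) and $\nu_\tau(\partial B)=0$. Let $\mu$ be a finite measure on $B$ with density $S>0$ a.e. on $B$, and put $\mu^N=\mu+\sigma_N^2m$. Then $\nu_\tau|_B\ll m$, and $\beta_N(\mu^N)|_B\to\nu_\tau|_B$ in total variation.*

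*Proof:* The continuous weights

$$
Q_j^\tau(x)=\min\{\tau,\ (j\operatorname{dist}(x,B)-1)^+\}
$$

vanish within distance $1/j$ of $B$ and increase to the weight defining $V_\tau$. If $\psi$ is a competitor for $V_\tau$, the compact sets $\{x\in\mathbb T:\psi\ge Q_j^\tau+\varepsilon\}$ decrease to the empty set. So $\psi-\varepsilon$ is a competitor for $Q_j^\tau$ when $j$ is large. Hence $V_{Q_j^\tau}\uparrow V_\tau$ a.e., and $\nu[Q_j^\tau]\to\nu_\tau$ weakly.

*Inside the band.* Fix $x\in\operatorname{int}B$ such that $0<S(x)<\infty$ and the measure $|\mu-S(x)m|$ gives mass $o(r^d)$ to the ball of radius $r$ about $x$. Almost every $x\in\operatorname{int}B$ qualifies. Fix $j$ and $\eta\in(0,1)$, and put $M=\lfloor(1-\eta)N\rfloor$ and $w=e^{-2MQ_j^\tau}$.

Let $|t|\le1/(2j)$. Since $\mathcal T_M$ is translation invariant, some $q\in\mathcal T_M$ satisfies

$$
\int|q(y)|^2w(y+t)\,dm(y)=1,\qquad|q(x)|^2=k_M(wm;x+t).
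$$

We have $w(y+t)=1$ whenever $y$ is within $1/(2j)$ of $B$. Therefore $\int_B|q|^2dm\le1$, and $\max_B|q|^2\le C_jN^d$ by (I3).

Let $L=\lfloor c\eta N\rfloor$ with $c$ small. By convexity of $\Omega$, the product $p=q\,F_L(\cdot-x)$ lies in $\mathcal T_N$. Also $p(x)=q(x)$, and

$$
\int|p|^2d\mu^N\le S(x)+C_jN^d\int|F_L(y-x)|^2\,d|\mu-S(x)m|(y)+\sigma_N^2e^{2M\max Q_j^\tau}.
$$

The second term tends to zero by (2) and the choice of $x$, on summing over dyadic annuli. The third tends to zero by (6), because $\max Q_j^\tau$ is finite and at most $\tau$, while $M\le(1-\eta)N$. Thus, uniformly in $t$,

$$
(S(x)+o(1))\,k_N(\mu^N;x)\ge k_M(wm;x+t)\,w(x+t).
$$

Average over $t$ against an even continuous probability density $\chi_j$ supported in $|t|\le1/(2j)$. Applying the Proposition and letting $\eta\to0$ gives

$$
h(x):=\liminf_N\frac{S(x)k_N(\mu^N;x)}n\ge(\chi_j*\nu[Q_j^\tau])(x).
$$

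By Fatou's lemma, $h$ is integrable. Testing against nonnegative functions in $C_c(\operatorname{int}B)$ and letting $j\to\infty$, we obtain $hm\ge\nu_\tau$ on $\operatorname{int}B$. So $\nu_\tau|_B=vm$, where $v\le h$ on $\operatorname{int}B$ and $v=0$ elsewhere.

The measure $\min\{v,Sk_N(\mu^N;\cdot)/n\}\,m$ lies below both $\beta_N(\mu^N)|_B$ and $\nu_\tau|_B$. By dominated convergence its mass tends to $\nu_\tau(B)$. It remains to prove

$$
\limsup_N\beta_N(\mu^N)(B)\le\nu_\tau(B). \tag{7}
$$

*Outside the band.* If $\tau=\infty$, the right side of (7) is one. Otherwise take a finite $\tau'>\tau$ and put $w=e^{-2NQ_j^{\tau'}}$. If $q\in\mathcal T_N$ and $\int|q|^2w\,dm=1$, then by (I3) and (6),

$$
\int|q|^2d\mu^N\le C_jN^d+\sigma_N^2e^{2N\tau'}=(1+o(1))\,\sigma_N^2e^{2N\tau'}.
$$

Hence $\sigma_N^2k_N(\mu^N;\cdot)\ge(1-o(1))e^{-2N\tau'}k_N(wm;\cdot)$.

Let $U$ be open with closure disjoint from $B$. For large $j$ we have $w=e^{-2N\tau'}$ on $U$, so the Proposition gives $\liminf_N\beta_N(\mu^N)(U)\ge\nu[Q_j^{\tau'}](U)$. Let $j\to\infty$ and then $\tau'\downarrow\tau$, noting that $0\le V_{\tau'}-V_\tau\le\tau'-\tau$. The lower limit is then at least $\nu_\tau(U)$. Letting $U$ increase to $\mathbb T\setminus B$ proves (7). $\square$

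**Lemma 2.** *In the setting of Lemma 1, let $0\le\mu'\le\mu$ have density $S'$. Let $\lambda_i$ be the eigenvalues on $\mathcal T_N$ of $\int|p|^2d(\mu'+\sigma_N^2m)$ relative to $\int|p|^2d\mu^N$. For every continuous $\Phi$ on $[0,1]$ with $\Phi(1)=0$,*

$$
\frac1n\sum_i\Phi(\lambda_i)\to\int_B\Phi(S'/S)\,d\nu_\tau .
$$

*Proof:* Let $\gamma_N=d(\mu-\mu')/d\mu^N$, chosen with values in $[0,1]$ and zero off $B$. Then $\gamma_N\to\gamma:=1-S'/S$ a.e. on $B$. Let $\Pi$ be the orthogonal projection of $L^2(\mu^N)$ onto $\mathcal T_N$, and write $\beta_N=\beta_N(\mu^N)$. The numbers $1-\lambda_i$ are the eigenvalues of $\Pi\gamma_N\Pi$ on $\mathcal T_N$. For bounded $g$,

$$
\operatorname{tr}\Pi g\Pi=n\int g\,d\beta_N,\qquad\|g\Pi\|_{HS}^2=n\int|g|^2d\beta_N .
$$

Approximate $\gamma$ in $L^2(\nu_\tau|_B)$ by a function in $C_c(\operatorname{int}B)$, and approximate that function uniformly by a trigonometric polynomial $g$. By Lemma 1, this makes $\limsup_N\int|\gamma_N-g|^2d\beta_N$ as small as we wish.

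For fixed $g$, the operator $(1-\Pi)g\Pi$ has norm at most $\max|g|$. It annihilates $\mathcal T_{N-C}$ for some $C$ depending on $g$, so its rank is $o(n)$. It follows that $\|(1-\Pi)\gamma_N\Pi\|_{HS}=o(\sqrt n)$.

By telescoping, for each integer $r\ge1$,

$$
\|\gamma_N^r\Pi-(\Pi\gamma_N\Pi)^r\|_{HS}\le r\,\|(1-\Pi)\gamma_N\Pi\|_{HS}.
$$

Hence $n^{-1}\sum_i(1-\lambda_i)^r=\int\gamma_N^r\,d\beta_N+o(1)$, which tends to $\int_B\gamma^rd\nu_\tau$ by Lemma 1. The Weierstrass theorem completes the proof. $\square$

**Step 3: Proof of (a).** Bounded SNR keeps both $\lambda_i$ and $S_0/S_1$ in $[1/(1+C),1]$, where $\varphi$ is continuous. Apply Lemma 2 with $\mu=\mu_1$ and $\mu'=\mu_0$, and use (5).

**Step 4: Estimates at the edge of a smooth band.** Write $\|p\|^2=\int_B|p|^2dm$. For a finite measure $\mu$ on $B$, let $a_i(\mu)$ be the eigenvalues on $\mathcal T_N$ of $\int|p|^2d\mu$ relative to $\|p\|^2$. Their average can be unbounded when $\mu$ has mass on or near $\partial B$. Part (iii) of the next lemma replaces the missing trace bound.

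**Lemma 3.** *Let $B$ be smooth. For all large $N$:*

*(i) $k_N(m_B;x)\le Cn/(\sqrt{\delta(x)}+1/N)$ on $B$.*

*(ii) $c\,\delta^{-1/2}m_B\le\nu\le C\delta^{-1/2}m_B$.*

*(iii) $\#\{i:a_i(\mu)>T\}\le C_\mu\,n\,T^{-1/(2d+2)}$ for $T\ge1$.*

*Proof:* If $B=\mathbb T$, then $k_N=n$, $\nu=m$ and $\sum a_i=n\mu(\mathbb T)$, and all three claims follow. Assume $\partial B\ne\emptyset$.

(i) Since $B$ contains a cube, (I3) bounds the sum of the moduli of the coefficients of $p\in\mathcal T_N$ by $e^{CN}\|p\|$. On $[-2\pi,2\pi]^d$, truncating the Taylor series of $e^{-ik\cdot\omega}$ at order $J$ makes an error of at most $(CN)^J/J!$. Taking $J$ to be a large multiple of $N$, we obtain an algebraic polynomial $\tilde p$ of degree $O(N)$, depending linearly on $p$, with $|p-\tilde p|\le\|p\|$ on that cube.

At $y\in\partial B$, represented in $[-\pi,\pi]^d$, take orthonormal coordinates centered at $y$ with last axis along the inner normal. There are $A$ and a small $r>0$, independent of $y$, such that

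$$
\Psi_y(s,t)=(s,\ t+A|s|^2)
$$

maps the box $R=[-r,r]^{d-1}\times[0,2r]$ into $B$. This map is injective with Jacobian one. So $q_y=\tilde p\circ\Psi_y$ is a polynomial of degree $O(N)$ with $\int_R|q_y|^2\le C\|p\|^2$. By (I1),

$$
|q_y(0,t)|^2\le\frac{CN^d\|p\|^2}{\sqrt t+1/N}\quad(0\le t\le r),\qquad\max_R|q_y|\le CN^d\|p\|. \tag{8}
$$

A point $x\in B$ with $\delta(x)\le r$ equals $\Psi_y(0,\delta(x))$ for a nearest boundary point $y$, so (8) gives (i) there. Elsewhere (i) follows from (I3).

(ii) By (i), the Proposition applies with $E=B$ and $Q=0$ on $B$. Thus $\beta_N(m_B)\to\nu$ weakly. Since $\delta^{-1/2}$ is integrable, (i) gives the upper bound.

For the lower bound, by Fatou's lemma it suffices to prove $\liminf_Nk_N(m_B;x)/n\ge c\,\delta(x)^{-1/2}$ on $\operatorname{int}B$. As $k_N(m_B;x)\ge k_N(m;x)=n$, we may assume that $\delta=\delta(x)$ is small. Let $y$ be the nearest boundary point, with inner unit normal $\mathbf e$, and put

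$$
g(\omega)=\sum_{l=1}^d\big[\mathbf e_l\sin(\omega_l-y_l)+A_1(1-\cos(\omega_l-y_l))\big].
$$

Smoothness gives $\mathbf e\cdot u\ge-C|u|^2$ whenever $y+u\in B$ and $u\in[-\pi,\pi]^d$. So $0\le g\le A_2$ on $B$ for suitable $A_1,A_2$ independent of $x$. Moreover, $g(x)=\delta+O(\delta^2)$ and $|\nabla g(x)|=1+O(\delta)$. Therefore $\theta=\arccos(1-g/A_2)$ satisfies $0<\theta(x)\le\pi/2$ and $|\nabla\theta(x)|\ge c\,\delta^{-1/2}$.

Consider

$$
p(\omega)=F_L(\omega-x)\big[\Lambda_L(\theta(\omega)-\theta(x))+\Lambda_L(\theta(\omega)+\theta(x))\big].
$$

The bracket is a polynomial of degree at most $L$ in $\cos\theta=1-g/A_2$, and it is bounded by $2$ on $B$. So $p\in\mathcal T_N$ for $L=\lfloor cN\rfloor$ with $c$ small, and $p(x)\to1$. Substitute $\omega=x+u/L$ and write $\operatorname{sinc}s=(\sin s)/s$. By (2) and dominated convergence,

$$
L^d\|p\|^2\to\frac1{(2\pi)^d}\int_{\mathbb R^d}\operatorname{sinc}^2(\nabla\theta(x)\cdot u)\prod_l\operatorname{sinc}^{2d+2}(u_l)\,du\le\frac C{|\nabla\theta(x)|}\le C\sqrt\delta .
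$$

This is the required bound.

(iii) Let $1/N\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small and fixed. Take a $\sqrt\varepsilon$-net of $\partial B$ with $O(\varepsilon^{-(d-1)/2})$ points $y$. The strip $\{x\in B:\delta(x)\le\varepsilon\}$ is covered by the images under the maps $\Psi_y$ of the real points of the polydisc

$$
\mathcal D=\{(s,t)\in\mathbb C^d:\ |s_l|\le C\sqrt\varepsilon,\ |t|\le C\varepsilon\}.
$$

By (8) and (I2), $|q_y|\le CN^de^{CN\sqrt\varepsilon}\|p\|$ on $2\mathcal D$.

Suppose that each $q_y$ vanishes at the origin to order $J=\lceil C'N\sqrt\varepsilon\rceil$. The Schwarz lemma improves the last bound by a factor $2^{-J}$ on $\mathcal D$. Since $N\sqrt\varepsilon\ge\sqrt N$, a large fixed $C'$ gives $|q_y|\le\|p\|$ on $\mathcal D$, and hence $|p|\le2\|p\|$ on the strip. The number of linear conditions imposed on $p$ is

$$
O(\varepsilon^{-(d-1)/2}J^d)=O(n\sqrt\varepsilon).
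$$

By (i), the form $\int_{\delta>\varepsilon}|p|^2d\mu$ has trace $O(n\varepsilon^{-1/2})$ relative to $\|p\|^2$. It is therefore at most $\varepsilon^{-1}\|p\|^2$ on a subspace of codimension $O(n\sqrt\varepsilon)$. By the min-max principle, all but $O(n\sqrt\varepsilon)$ of the $a_i$ are at most $\varepsilon^{-1}+4\mu(B)$.

For large $T$ take $\varepsilon=\max(2/T,1/N)$. The count in (iii) is then $O(n\max(T^{-1/2},N^{-1/2}))$. By (i) it is zero unless $T\le CN^{d+1}$. This proves (iii) for large $T$, and the remaining $T$ are covered by increasing $C_\mu$. $\square$

**Step 5: A Szegő theorem for the band.** We claim that for smooth $B$ and every finite measure $\mu$ on $B$, with density $S$,

$$
\Gamma_N(\mu):=\frac1n\sum_i\log a_i(\mu)\ \longrightarrow\ \int_B\log S\,d\nu\in[-\infty,\infty). \tag{9}
$$

Fix $\varepsilon>0$. By Lemma 3(ii), we may apply Lemma 2 to the pair $\varepsilon m_B\le\mu+\varepsilon m_B$, whose relative eigenvalues are $\varepsilon/(a_i+\varepsilon)$. Take $\Phi(\lambda)=\min(-\log\lambda,T)$. By Lemma 3(iii), the truncation error tends to zero as $T\to\infty$, uniformly in large $N$. Hence

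$$
\frac1n\sum_i\log(a_i+\varepsilon)\to\int_B\log(S+\varepsilon)\,d\nu<\infty. \tag{10}
$$

Letting $\varepsilon\downarrow0$ gives $\limsup\Gamma_N(\mu)\le\int\log S\,d\nu$. This proves (9) if the integral is $-\infty$.

Suppose the integral is finite. Choose eigenvectors $p_i$ orthonormal in $L^2(m_B)$, so that $a_i\ge\int S|p_i|^2dm_B$. The function $s\mapsto\log(1+\varepsilon/s)$ is convex and decreasing. Jensen's inequality and Lemma 3(i),(ii) give

$$
0\le\frac1n\sum_i\log\Big(1+\frac\varepsilon{a_i}\Big)\le\int\log\Big(1+\frac\varepsilon S\Big)d\beta_N(m_B)\le C\int\log\Big(1+\frac\varepsilon S\Big)d\nu .
$$

The right side does not depend on $N$ and tends to zero with $\varepsilon$. Subtracting this from (10) proves (9).

**Step 6: Proof of (b).** For an in-band signal,

$$
\frac{2\Delta_N}n=\frac1n\sum_i(\lambda_i-1)+\Gamma_N(\mu_1)-\Gamma_N(\mu_0). \tag{11}
$$

If (4) holds, Lemma 2 and (9) show that (11) tends to the finite limit $2\int\varphi(S_0/S_1)\,d\nu$. With (5), this is (3).

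If (4) fails, then $\Gamma_N(\mu_0)\to-\infty$ by (9). Choose $N_1<N_2<\cdots$ such that $\Gamma_N(\mu_0)\le-2j$ for all $N\ge N_j$. A sufficiently fine Riemann sum for $m_B$, symmetrized under $\omega\mapsto-\omega$, is a finitely supported measure $\xi_j$ on $B$ of mass at most one with

$$
\int|p|^2d\xi_j\ge\tfrac12\|p\|^2,\qquad p\in\mathcal T_{N_{j+1}}.
$$

Take $\mu_X=\sum_je^{-j}\xi_j$. Then $S_X=0$, so the right side of (3) is zero.

The spaces $\mathcal T_N$ are nested, so $\Gamma_N(\mu_1)\ge-j-\log2$ for $N_j\le N<N_{j+1}$. For these $N$, (11) gives $2\Delta_N/n\ge j-1-\log2$. By (5), the left side of (3) is infinite. $\blacksquare$

The theorem can be read as a count of degrees of freedom. Binning assigns only $m(B)n$ of them to the band. But $\Sigma_0$ has full rank, and the optimal detector also uses the modes of very small variance. All $n$ modes contribute, and they are spread over the band according to $\nu$.

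### 3.1 Filtered Symmetric First Order Autoregression

Let $d=2$. Pass the white noise and the symmetric first order autoregression of [1] through a common spatial filter. Its frequency response is bounded, is nonzero a.e. on

$$
B=\{\omega:\ \sin^2(\omega_1/2)+\sin^2(\omega_2/2)\le b^2\},\qquad0<b<1,
$$

and vanishes elsewhere. For an edge dependence factor $0\le\zeta<1/4$, we have on $B$

$$
\frac{S_X}{S_0}=\frac{\mathrm{SNR}}{(2/\pi)K(4\zeta)\,(1-2\zeta\cos\omega_1-2\zeta\cos\omega_2)}.
$$

Here $K$ is the complete elliptic integral of the first kind, and SNR is measured before the filter. We use the sensors within $N$ hops of the origin, so that $\Omega=\{|k_1|+|k_2|\le1\}$.

**Corollary 1.** *For this model,*

$$
d\nu=\frac{\cos(\omega_1/2)\cos(\omega_2/2)\ d\omega_1d\omega_2}{8\pi b\sqrt{b^2-\sin^2(\omega_1/2)-\sin^2(\omega_2/2)}},\qquad\omega\in B\subset(-\pi,\pi)^2,
$$

*and the error exponent is*

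$$
\mathcal K_s=\frac12\int_0^1\Big[\log(1+\rho(s))-\frac{\rho(s)}{1+\rho(s)}\Big]ds,\qquad\rho(s)=\frac{\mathrm{SNR}}{(2/\pi)K(4\zeta)\,[1-4\zeta+4\zeta b^2(1-s^2)]}.
$$

*Proof:* Let $U$ be the supremum of the psh functions on $\mathbb C^2$ that are at most $\log^+|u|+O(1)$ and are nonpositive on the real unit disc. It is continuous, psh, of the same growth, and even in each variable. Its normalized Monge-Ampère measure is $du/(2\pi\sqrt{1-|u|^2})$ on the disc [14], [15].

Put $u_l=\sin(z_l/2)/b$. Then $2U(u(z))$ belongs to $\mathcal L_\Omega$ and vanishes on $B$.

Conversely, let $\psi$ be a competitor for $V_\infty$. The maximum of $\psi(\pm z_1,\pm z_2)$ is a psh function of the variables $\cos z_l=1-2b^2u_l^2$. As a function of $u$, it is at most $2\log^+|u|+O(1)$ and is nonpositive on the disc. Hence $V_\infty=2U\circ u$.

The map $z\mapsto u$ is biholomorphic near $B$, so a change of variables gives $\nu$. Under $\nu$, the variable $s=\sqrt{1-|u|^2}$ is uniform on $[0,1]$. Now apply Theorem 1(a). $\blacksquare$

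### 3.2 Properties of the Error Exponent

*Comparison with binning.* Suppose $\nu(\partial B)=0$. Since $k_N(m_B;\cdot)\ge n$, Lemma 1 gives $\nu\ge m_B$. So the right side of (3) is at least the binning value $\int_B\varphi(S_0/S_1)\,dm$. The choice $\mu_X=\mu_0$ shows that the two agree for all signals only when $B=\mathbb T$.

*Effect of correlation.* In Corollary 1, $K'(0)=0$ gives

$$
\partial_\zeta\rho(s)\big|_{\zeta=0}=4\,\mathrm{SNR}\,(1-b^2(1-s^2))>0.
$$

Thus $\zeta=0$ is not optimal at any SNR. Without the filter, it was observed in [1] to be optimal at high SNR.

*Signals outside the band.* If $S_X>0$ on a set of positive measure outside $B$, then $\mathcal K=\infty$. So the in-band assumption excludes no absolutely continuous signal with a finite exponent.

To prove this, take a closed cube $E$ disjoint from $B$ with $\kappa=\int_E\min(S_X,1)\,dm>0$. Take a trigonometric polynomial $g$ with $|g|\le\varepsilon$ on $B$ and $|g|\ge1$ on $E$. Choose $C$ with $g\mathcal T_{N-C}\subset\mathcal T_N$, and put $n'=\dim\mathcal T_{N-C}$.

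Relative to $\int|q|^2dm$ on $\mathcal T_{N-C}$, the form $\int_E|q|^2\min(S_X,1)\,dm$ has norm at most one and trace $\kappa n'$. It is therefore at least $\kappa/2$ on a subspace of dimension at least $\kappa n'/2$. The form $\int|q|^2d\mu_0$ has trace $\mu_0(B)n'$, so it is at most $4\mu_0(B)/\kappa$ on a subspace of codimension at most $\kappa n'/4$.

Testing with $p=gq$ on the intersection shows that at least $\kappa n'/4$ of the $\lambda_i$ are at most $8\mu_0(B)\varepsilon^2/\kappa^2$. Since $\varepsilon$ is arbitrary, (5) gives the claim.

## 4. Network Design: Sensor Precision and Array Shape

### 4.1 Information-precision trade-off

Modes of very small variance are useful only to precise sensors. Suppose that under both hypotheses each sensor adds independent $\mathcal N(0,\sigma_N^2)$ noise to its reading.

**Theorem 2 (Sensor noise).** *Assume (6), bounded SNR and $\nu_\tau(\partial B)=0$. Then for every level $\alpha\in(0,1)$ the error exponent is*

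$$
\mathcal K(\tau)=\int_BD\big(\mathcal N(0,S_0)\,\|\,\mathcal N(0,S_1)\big)\,d\nu_\tau .
$$

*At $\tau=0$ this is the binning value. It equals the right side of (3) for all $\tau\ge\tau_*$, where $\tau_*=\sup_{\mathbb T}V_\infty<\infty$.*

*Proof:* The spectral measures are now $\mu_j+\sigma_N^2m$. The error term in (5) depends only on $n$ and $\alpha$, and we still have $\lambda_i\ge1/(1+C)$. Lemma 2 with $\mu=\mu_1$ and $\mu'=\mu_0$ gives the formula.

We have already noted that $\nu_0=m$. If $\tau\ge\tau_*$, every competitor for $V_\infty$ is at most $\tau$ on $\mathbb T$, so $V_\tau=V_\infty$. $\blacksquare$

Thus a dynamic range in decibels proportional to the diameter of the array, with a large enough constant, attains the full exponent. A range that tends to infinity sublinearly attains exactly the binning value.

### 4.2 Array shape

**Theorem 3 (Array orientation).** *Let $d=2$. For every $A>1$ there are a noise with flat spectrum on its band, a signal with bounded SNR and a rectangle $\Omega$ such that the error exponent is positive, and turning $\Omega$ through a right angle multiplies it by at least $A$.*

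*Proof:* For small $a>0$, let $B_l=\{|\omega_l|\le a\}$ and $B=B_1\cup B_2$. Take $\mu_0=m_B$ and $\mu_X=1_{B_1}m$. By Theorem 1(a), $\mathcal K=\varphi(1/2)\,\nu(B_1)$. This is positive because $\nu\ge m_B$.

Let $\Omega=[-1,1]\times[-\varepsilon,\varepsilon]$, and let $T_E$ be the matrix of $\int_E|p|^2dm$ in the exponential basis of $\mathcal T_N$. By (I3) in the second variable, $T_{B_2}\ge\kappa_NI$ with $\kappa_N=e^{-C_a\varepsilon N}$, for large $N$. So $T_B\ge\frac12(T_{B_1}+\kappa_NI)$. If $t_i$ are the eigenvalues of $T_{B_1}$, Lemma 1 gives

$$
\nu(B_1)=\lim_N\frac1n\operatorname{tr}(T_B^{-1}T_{B_1})\le\limsup_N\frac2n\sum_i\frac{t_i}{t_i+\kappa_N}. \tag{12}
$$

The matrix $T_{B_1}$ is a direct sum of identical blocks of size $2N+1$, one for each row of sensors. Put $J=\lceil e^2aN\rceil$. If a one-variable trigonometric polynomial $q$ of degree at most $N$ has unit norm and vanishes to order $J$ at zero, then on $[-a,a]$

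$$
|q|\le\sqrt{2N+1}\,\frac{(aN)^J}{J!}\le\sqrt{2N+1}\,e^{-J}.
$$

So all but $J$ eigenvalues of each block are at most $(2N+1)e^{-2J}$. This is $o(\kappa_N)$ if we fix $\varepsilon<2e^2a/C_a$. Then (12) gives $\nu(B_1)\le e^2a$.

For the turned rectangle, symmetry gives $\nu(B_2)\le e^2a$, and hence $\nu(B_1)\ge1-e^2a$. The ratio of the exponents is at least $(1-e^2a)/(e^2a)$, which exceeds $A$ for small $a$. $\blacksquare$

## 5. Conclusions

We have extended the error exponent of [1] from white noise to colored and band-limited noise, for convex arrays in any dimension. The divergence at each frequency is unchanged, but the frequencies are weighted by an equilibrium measure that depends on the band and on the array. For smooth bands, condition (4) is necessary and sufficient for this formula to hold for all in-band signals. We have also determined how the exponent depends on sensor precision, and shown that the orientation of an array can change it by any factor. Unbounded SNR on bands with corners, singular signal components outside the band, and nonconvex arrays are not treated here.
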